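# Global Convergence and Complexity of the Perry–Shanno Method with a Look-Ahead Step Rule for Nonconvex Problems with a Bounded Level Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a step rule for the Perry–Shanno memoryless quasi-Newton method under which the search direction is never modified or restarted. For every continuously differentiable function with a bounded initial level set, the method is well defined and the smallest gradient norm among its iterates tends to zero. If the gradient is also Lipschitz continuous on that set, a gradient norm of at most $\varepsilon$ is reached in $O(\varepsilon^{-4})$ iterations and $O(\varepsilon^{-4}\log(1/\varepsilon))$ evaluations, with constants independent of the dimension. The rule looks at most three steps ahead. It may increase the objective, but the next step more than cancels each increase. We also remove the Lipschitz assumption from the theorem of Huang, Wu and Yuan, whose line search need not have a solution.

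**Keywords:** Memoryless Quasi-Newton Method, Nonconvex Optimization, Global Convergence, Worst-Case Complexity

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\}.\tag{1.1}$$

Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The method of Perry [1] and Shanno [2], abbreviated PS, is

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\tag{1.2}$$

$$d_{k+1}=-\frac{y_k^Ts_k}{\|y_k\|^2}g_{k+1}+\left(\frac{y_k^Tg_{k+1}}{\|y_k\|^2}-2\frac{s_k^Tg_{k+1}}{y_k^Ts_k}\right)s_k+\frac{s_k^Tg_{k+1}}{\|y_k\|^2}y_k.\tag{1.3}$$

This is the scaled L-BFGS method with one stored pair. The step $t_k>0$ is usually chosen to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta t_kg_k^Td_k,\tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.5}$$

where $0<\delta<\sigma<1$.

For nonconvex functions these conditions do not ensure convergence. The cycling examples of Powell [3] and Dai [4] apply to (1.3). Diao [5] recently obtained failure for all Wolfe constants, on a function that is bounded below but has unbounded level sets. Liu and Jing [6] studied a nonmonotone PS method, but merely enlarging the set of Wolfe steps cannot exclude these examples. The usual remedy is to change the update or the direction, as in Li and Fukushima [7], Kou and Dai [8] and Mannel [9].

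For the unchanged direction, Han, Liu and Yin [10] proved convergence under the extra hypothesis $\|s_k\|\to0$. Huang, Wu and Yuan [11] replaced (1.4) by

$$f(x_{k+1})\le f(x_k)+\delta t_kg_k^Td_k-\min\{\varepsilon_1,\|g_k\|^\mu\}\,t_k^2\|d_k\|^4,\tag{1.6}$$

with $\varepsilon_1\in(0,1)$ and $\mu>1$. They proved $\liminf\|g_k\|=0$ when the level set

$$\Omega=\{x\mid f(x)\le f(x_1)\}$$

is bounded and $g$ is Lipschitz continuous on it.

That theorem is conditional on the existence of the steps, which can fail even for $f(x)=\|x\|^2/2$. For this function and $\|x_1\|\ge1$, condition (1.5) requires $t_1\ge1-\sigma$, while (1.6) requires $\varepsilon_1t_1\|x_1\|^2\le1$. Hence there is no first step when $\|x_1\|^2>1/((1-\sigma)\varepsilon_1)$.

We construct a step rule that can always be carried out when $\Omega$ is bounded. It gives the conclusion of [11] without Lipschitz continuity. Under the two assumptions of [11] it gives

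$$\min_{i\le k}\|g_i\|=O(k^{-1/4}).$$

To our knowledge, this is the first polynomial complexity bound for the unchanged direction (1.3) on this class of functions that needs no hypothesis on the iterates or on the existence of steps.

Globalization through step lengths alone was achieved for the Polak–Ribière method by Grippo and Lucidi [12]. Accepting an increase provisionally is the watchdog idea of Chamberlain, Powell, Lemaréchal and Pedersen [13]. The principle that short steps improve the next direction appears in [10] and in Gilbert and Nocedal [14]. The main new ingredient is Lemma 3.3, which lets us turn a deterioration of the direction into an approximate steepest descent move made of two PS steps.

Section 2 states the algorithm, Section 3 contains the analysis, and Section 4 discusses its limits.

## 2. Algorithm

Define

$$u_k=\frac{d_k}{\|d_k\|},\qquad a_k=-g_k^Tu_k,\qquad m_k=\min_{i\le k}\|g_i\|,\qquad q_k=\frac{a_k}{m_k^3}.$$

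A *Wolfe point* is a candidate for $x_{k+1}$ that satisfies (1.4) and (1.5). The algorithm maintains two positive parameters $\tau\le\kappa$. A Wolfe point is *admissible* if accepting it would give

$$q_{k+1}\ge\min\{q_k,\kappa\tau\}.\tag{2.1}$$

For vectors $g$ and $v$, put

$$\Phi(g,v)=(v-g)^T(v-2g)=\left\|v-\tfrac32g\right\|^2-\tfrac14\|g\|^2.\tag{2.2}$$

Every direction below is computed from (1.3). Points after $x_k$ are provisional until Step 6. To *reject* means to discard them, halve both $\kappa$ and $\tau$, and go back to Step 1.

**Algorithm 1** (PS method with a look-ahead step rule)

**Step 0.** Choose $x_1$ with $g_1\ne0$, $\delta\in(0,1/4]$ and $\sigma\in[1/3,1)$. Set $d_1=-g_1$, $k=1$ and $\kappa=\tau=\kappa_1:=1/(3\|g_1\|)$.

**Step 1.** Find any Wolfe point. If it is admissible, call it $x_{k+1}$ and go to Step 6.

**Step 2.** Find a Wolfe point $\bar x=x_k+\bar\ell u_k$ with

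$$-a_k/3\le u_k^Tg(\bar x)\le-a_k/4.$$

If it is admissible, call it $x_{k+1}$ and go to Step 6.

**Step 3** (probe). Set $m=m_k$, $\xi=\kappa m^2$ and $\alpha=\kappa\tau m^3$. Let $R$ be the first of $1,2,4,\dots$ with $R>\bar\ell$ and $x_k+Ru_k\notin\Omega$. If $f(x_k)+2\xi R>f(x_1)$, reject. Otherwise find $\ell\in(\bar\ell,R)$ such that $\tilde x=x_k+\ell u_k$ and $v=g(\tilde x)$ satisfy

$$f(\tilde x)\le f(x_k)+2\xi\ell,\qquad \xi\le u_k^Tv\le2\xi.$$

**Step 4** (climb). If $\Phi(g_k,v)\ge\|g_k\|^2/32$, set $j=k$ and $x_{j+1}=\tilde x$. Otherwise set $j=k+1$, $x_j=\bar x$ and $x_{j+1}=x_j+(\ell-\bar\ell)u_j$. Apply the following tests in order.

- If $x_{j+1}\notin\Omega$, reject.
- If the *slope test* $\xi/2\le u_j^Tg_{j+1}\le3\xi$ fails, discard the provisional points, halve only $\tau$, and go back to Step 1.
- If $f(x_{j+1})\le f(x_j)-m\alpha$, go to Step 6.

**Step 5** (return). If $s_j^Td_{j+1}\ge0$, reject. Otherwise set

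$$w=x_{j+1}-\frac{\|s_j\|^2}{s_j^Td_{j+1}}\,d_{j+1}.$$

If $f(w)>f(x_j)-m\alpha$, reject. Otherwise find $x_{j+2}$ on the ray from $x_{j+1}$ along $d_{j+1}$, at or beyond $w$, such that $f(x_{j+2})\le f(w)$ and (1.5) holds at index $j+1$.

**Step 6.** Accept the provisional points, let $k$ be the index of the last one, and go to Step 1.

If a search in Step 1, 2 or 5 returns a stationary point, the algorithm accepts it, together with any provisional points leading to it, and stops. We call the work from one accepted $x_k$ through the next Step 6 a *round*. Discarded points never enter the directions of the accepted sequence.

## 3. Global Convergence

We use the assumptions of [11]. The second is needed only for the complexity bounds.

**Assumption A.** The set $\Omega$ is bounded.

**Assumption B.** There is $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\Omega$.

Assumption A is in force throughout this section. Let $D$ be the diameter of $\Omega$, let $G=\max_\Omega\|g\|$, and let $\Delta=f(x_1)-\min f$. For $t>0$, let $\Lambda(t)$ be the least number in $[1,\infty)$ such that

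$$\|g(x)-g(x')\|\le\max\{t,\ \Lambda(t)\|x-x'\|\}\qquad(x,x'\in\Omega).\tag{3.1}$$

It exists because $g$ is bounded and uniformly continuous on $\Omega$. The function $\Lambda$ is nonincreasing, and Assumption B gives $\Lambda\le\max\{1,L\}$.

The searches can be performed by standard bracketing; compare [15, Chapter 3].

**Lemma 3.1.** Let $h(t)=f(x+tu)$ with $\|u\|=1$. Let $l<r$ and $e=e_2-e_1>0$, and suppose that

$$h'(l)<e_1,\qquad h(l)+\max\{e_2,0\}(r-l)\le f(x_1)<h(r).$$

Then bisection finds $t\in(l,r)$ with

$$h(t)\le h(l)+e_2(t-l),\qquad e_1\le h'(t)\le e_2,$$

after at most $1+\log_2((r-l)\Lambda(e)/e)$ trials.

**Proof.** Put $\varphi(t)=h(t)-h(l)-e_2(t-l)$. A midpoint $t$ becomes the right endpoint if $\varphi(t)>0$ or $h'(t)>e_2$. Otherwise it becomes the left endpoint if $h'(t)<e_1$. In the remaining case it is accepted.

Every bracket $[l',r']$ has $\varphi(l')\le0$ and $h'(l')<e_1$. It also contains a point where $h'>e_2$: either $r'$ itself, or a point supplied by the mean value theorem. Let $t'$ be the first point of the bracket with $h'(t')=e_2$. Then $\varphi(t')\le0$, so both $x+l'u$ and $x+t'u$ lie in $\Omega$. Their gradients differ by more than $e$, so (3.1) gives $r'-l'\ge e/\Lambda(e)$. This bounds the number of halvings. ∎

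The lemma applies to the four searches with the following data.

| Search | $l$ | $[e_1,e_2]$ |
|---|---|---|
| Step 1 | $0$ | $[-\sigma a_k,-\delta a_k]$ |
| Step 2 | $0$ | $[-a_k/3,-a_k/4]$ |
| Step 3 | $\bar\ell$ | $[\xi,2\xi]$ |
| Step 5, if $w$ violates (1.5) | $\lVert w-x_{j+1}\rVert$ | $[-\sigma a_{j+1},0]$ |

In each case we take for $r$ the first of $1,2,4,\dots$ that exceeds $l$ and gives a point outside $\Omega$. Thus $r\le\max\{1,2D\}$.

In the next two lemmas we drop the iteration index and mark the new quantities by $+$. We assume $a=-u^Tg>0$, $b:=u^Ty>0$ and $g_+\ne0$. Note that (1.5) is equivalent to $b\ge(1-\sigma)a$.

**Lemma 3.2.** Define

$$\gamma=\frac{s^Ty}{\|y\|^2},\qquad \rho=1-\frac ab,\qquad p=g+\frac ab\,y,$$

$$\beta=y^Tg+\left(\frac{2a}{b}-1\right)\|y\|^2,\qquad Q=\|p\|^2+\rho^2\|y\|^2.$$

Then $u^Tp=0$, $Q\ge\|g_+\|^2/2$, and

$$d_+=\gamma\left(-p+\frac\beta b\,u\right),\qquad -g_+^Td_+=\gamma Q.\tag{3.2}$$

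In particular $d_+$ is a descent direction. Moreover,

$$a_+\ge\frac{b\|g_+\|}{3\|y\|},\qquad a_+\ge\frac{|u^Tg_+|}{2}.\tag{3.3}$$

**Proof.** The definitions give $u^Tp=0$ and $g_+=p+\rho y$. Hence $\|g_+\|^2\le2Q$ and $u^Tg_+=\rho b$. They also give

$$s=\frac{\gamma\|y\|^2}{b}\,u,\qquad \beta=y^Tg_+-2\rho\|y\|^2=y^Tp-\rho\|y\|^2.$$

Substitution in (1.3) yields the formula for $d_+$. Then

$$-g_+^Td_+/\gamma=\|p\|^2+\rho y^Tp-\rho\beta=Q,$$

and therefore

$$a_+=\frac{Q}{\sqrt{\|p\|^2+\beta^2/b^2}}.\tag{3.4}$$

Since $b\le\|y\|$ and $|\beta|\le\|y\|\sqrt{2Q}$, we obtain $a_+\ge b\sqrt{Q/3}\,/\|y\|$. The bounds $Q\ge\|g_+\|^2/2$ and $Q\ge\rho^2\|y\|^2$ now give (3.3). ∎

When $b\gg a$, the number $\beta$ is approximately $-\Phi(g,g_+)$. So by (3.2), a steep enough climb reverses the direction when $\Phi$ is sufficiently positive. The next lemma shows that if the step of Step 2 reduces an already small slope, then $\Phi$ is sufficiently positive at one of its two endpoints, whatever the gradient at the top of the climb.

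**Lemma 3.3.** Suppose that $-a/3\le u^Tg_+\le-a/4$. Then

$$a_+\ge\min\{a/8,\ \|g_+\|/3\}.\tag{3.5}$$

If $a_+<\min\{a,\|g_+\|/3\}$, then also

$$\|u_+-u\|\le 2a/\|g_+\|\tag{3.6}$$

and, for every $v\in\mathbb R^n$,

$$\Phi(g,v)+\Phi(g_+,v)\ge\tfrac1{32}\left(\|g\|^2+\|g_+\|^2\right).\tag{3.7}$$

**Proof.** Write $u^Tg_+=-\theta a$ with $\theta\in[1/4,1/3]$, and put $z=y/(1-\theta)$. Then

$$g=p-z,\qquad g_+=p-\theta z,\qquad Q=\|p\|^2+\theta^2\|z\|^2.$$

Set $P=a\beta/b=z^Tp+\theta\|z\|^2$. By (3.4),

$$\frac1{a_+^2}\le\frac2{\|g_+\|^2}+\frac{P^2}{Q^2a^2}.\tag{3.8}$$

We have $|P|\le Q/(2\theta)+Q/\theta\le6Q$. Since $2/9+36/64<1$, this proves (3.5).

Now let $a_+<\min\{a,\|g_+\|/3\}$. Multiplying (3.8) by $a_+^2$ gives $P^2/Q^2\ge7/9$, so $|P|>\frac56Q$. On the other hand,

$$P+\tfrac56Q=\tfrac56\left\|p+\tfrac35z\right\|^2+\left(\theta+\tfrac56\theta^2-\tfrac3{10}\right)\|z\|^2\ge0,$$

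because $\theta\ge1/4$. Hence $P>\frac56Q$.

By (3.2), the angle between $u_+$ and $u$ is therefore acute. Its tangent is

$$\frac{a\|p\|}{P}\le\frac{6a}{5\sqrt Q}\le\frac{2a}{\|g_+\|},$$

which proves (3.6).

Completing the square in $P>\frac56Q$ gives

$$\left\|p-\tfrac35z\right\|^2<\left(\tfrac9{25}+\tfrac65\theta-\theta^2\right)\|z\|^2\le(0.806)^2\|z\|^2.$$

Since $g+g_+=2p-(1+\theta)z$ and $\left|\frac{1+\theta}{2}-\frac35\right|\le\frac1{15}$, it follows that

$$\|g+g_+\|\le\tfrac74\|z\|\le\tfrac{21}8\|y\|.$$

The parallelogram identity then gives $\|g\|^2+\|g_+\|^2\le4\|y\|^2$. Consequently, for every $v$,

$$\left\|v-\tfrac32g\right\|^2+\left\|v-\tfrac32g_+\right\|^2\ge\tfrac98\|y\|^2\ge\tfrac9{32}\left(\|g\|^2+\|g_+\|^2\right).$$

By (2.2), this is (3.7). ∎

**Lemma 3.4.** Step 3 is never reached when $k=1$. Whenever Step 4 is reached,

$$\|g_j\|\ge m/2,\qquad a_j\le8\alpha,\qquad \Phi(g_j,v)\ge\|g_j\|^2/32,\tag{3.9}$$

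$$\|u_j-u_k\|\le32\tau\xi,\qquad \|x_{j+1}-\tilde x\|\le32D\tau\xi.\tag{3.10}$$

**Proof.** Suppose that $\bar x$ is not admissible, and use bars for the quantities that accepting it would produce. We have $\bar m\le m$ and $\kappa\tau m^2\le1/9$. The failure of (2.1) therefore gives

$$\bar a<a_k,\qquad \bar a<\kappa\tau\bar m^3\le\min\{\alpha,\ \|\bar g\|/9\}.$$

Thus all conclusions of Lemma 3.3 apply, and (3.5) gives

$$a_k\le8\bar a\le8\alpha\le8m/9.$$

This excludes $k=1$, since $a_1=m_1$. Also, $\bar q<q_k$ gives $\bar m^3>m^3\bar a/a_k\ge m^3/8$, so $\|\bar g\|>m/2$.

The first two assertions of (3.9) follow for both choices of $j$. The third follows from (3.7) and the rule that selects $j$.

The bounds (3.10) are trivial for $j=k$. For $j=k+1$, (3.6) gives $\|u_j-u_k\|\le32\alpha/m=32\tau\xi$. Finally, $x_{j+1}-\tilde x=(\ell-\bar\ell)(u_j-u_k)$, and $\ell\le D$ because $\tilde x\in\Omega$. ∎

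Each round ends below its starting value. Fix $S$ with $0<S\le f(x_1)-f(x_2)$. Then every round that reaches Step 3 has $f(x_k)\le f(x_1)-S$.

**Lemma 3.5.** There is $c\in(0,1)$, depending only on $D$, $G$ and $S$, with the following properties.

(a) The slope test does not fail if $\tau\le c/\Lambda(\xi/4)$.

(b) No rejection occurs if $\kappa\le c/\Lambda(cm)$.

**Proof.** (a) When the slope test is applied, $\tilde x$ and $x_{j+1}$ lie in $\Omega$. By (3.1) and (3.10),

$$|u_j^Tg_{j+1}-u_k^Tv|\le\max\{\tfrac14,\,32Dc\}\,\xi+32Gc\,\xi.$$

For small $c$ this is at most $\xi/2$. Since $\xi\le u_k^Tv\le2\xi$, the test is passed.

(b) The constants in $O(\cdot)$ below depend only on $D$, $G$ and $S$. We take $c$ small enough for the finitely many inequalities that follow. Recall that $\tau\le\kappa\le c$, $\kappa m\le1/3$ and $m\le G$. We use two facts.

- If $f(x)\le f(x_1)-S/2$, the ball of radius $S/(2G)$ about $x$ lies in $\Omega$. This follows from $\|g\|\le G$ on $\Omega$.
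- At two points of $\Omega$ whose distance is $O(\kappa m)$, the gradients differ by $O(cm)$. This is (3.1) with $t=cm$.

*The climb stays in $\Omega$.* We have $2\xi R=O(c)$, so $2\xi R\le S/2$. Hence Step 3 does not reject, and $f(\tilde x)\le f(x_1)-S/2$. By (3.10), $\|x_{j+1}-\tilde x\|=O(\kappa m)$. The two facts give

$$x_{j+1}\in\Omega,\qquad \|g_{j+1}-v\|=O(cm).\tag{3.11}$$

It remains to consider Step 5, so assume that the slope test has been passed. Use the notation of Lemma 3.2 for the step from $x_j$ to $x_{j+1}$, and put $\Gamma=\|g_j\|\ge m/2$. From $b=u_j^Tg_{j+1}+a_j$ and $a_j\le8\tau m\xi$ we obtain

$$\xi/2\le b\le6\xi,\qquad a_j/b\le16\tau m=O(c),\qquad \|p-g_j\|=O(c\Gamma).\tag{3.12}$$

*The direction reverses.* By the definitions of $\beta$ and $\Phi$,

$$-\beta=\Phi(g_j,g_{j+1})-2(a_j/b)\|y\|^2.$$

If $\|y\|\ge4\Gamma$, the right side is at least $(3/4-O(c))\|y\|^2\ge\Gamma^2$. If $\|y\|<4\Gamma$, then $g_j$, $g_{j+1}$ and $v$ all have norm $O(\Gamma)$. In that case (3.11) and (3.12) show that the right side is $\Phi(g_j,v)+O(c\Gamma^2)$. Using (3.9), we get in both cases

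$$-\beta\ge\Gamma^2/64.\tag{3.13}$$

Hence $s_j^Td_{j+1}<0$ by (3.2). Substituting (3.2) in the definition of $w$ gives

$$w=x_j-\lambda p,\qquad \lambda=\frac{\|s\|\,b}{|\beta|}.$$

*The return gives enough decrease.* By (3.12) and (3.13),

$$\|w-x_j\|=O(\xi/\Gamma)=O(\kappa m).$$

Since $f(x_j)\le f(x_1)-S$, the segment from $x_j$ to $w$ lies in $\Omega$. On this segment the gradient is within $O(c\Gamma)$ of $g_j$, and so is $p$. Integration along the segment gives

$$f(w)\le f(x_j)-\tfrac12\lambda\Gamma^2.\tag{3.14}$$

Because $0<a_j<b$, we have

$$|\beta|\le\|y\|(\Gamma+\|y\|)\le3G\|y\|.$$

The first inequality and (3.13) imply $\|y\|\ge\Gamma/128>cm$. Thus (3.1) gives $\|y\|\le\Lambda(cm)\|s\|$, and

$$\lambda\ge\frac{\xi}{6G\Lambda(cm)}\ge\frac{\tau\xi}{6Gc}.$$

Since $\tau\xi m^2=m\alpha$, the decrease in (3.14) is at least $m\alpha/(48Gc)\ge m\alpha$. So Step 5 does not reject. ∎

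**Theorem 3.1.** Let $f$ be continuously differentiable and let Assumption A hold.

(i) Algorithm 1 is well defined, and each round is finite. Its iterates lie in $\Omega$ and satisfy (1.2), (1.3) and (1.5) with $t_k>0$. If $f(x_{k+1})\ge f(x_k)$, then $f(x_{k+2})<f(x_k)$.

(ii) Either the algorithm stops at a stationary point, or

$$\liminf_{k\to\infty}\|g_k\|=0.$$

(iii) Suppose that Assumption B also holds. There is a constant $C$, depending only on $\delta,\sigma,L,D,G,\Delta$ and $\|g_1\|$, such that for every $\varepsilon\in(0,1/2]$ some iterate satisfies

$$\|g_k\|\le\varepsilon,\qquad k\le C\varepsilon^{-4}.$$

With the searches of Lemma 3.1, it is obtained after at most $C\varepsilon^{-4}\log(1/\varepsilon)$ evaluations of $f$ and $g$, including those at discarded points. Provisional points are discarded at most $C$ times in the entire run.

**Proof.** *Bounds on the parameters.* Fix $\varepsilon>0$ and consider the rounds that start with $m_k\ge\varepsilon$. By Lemma 3.5(b), $\kappa$ is halved only when it exceeds $c/\Lambda(c\varepsilon)$. Hence

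$$\kappa\ge\kappa_*:=\min\left\{\kappa_1,\ \frac{c}{2\Lambda(c\varepsilon)}\right\}.$$

By Lemma 3.5(a), $\tau$ is halved alone only when it exceeds $c/\Lambda(\kappa_*\varepsilon^2/4)$. The joint halvings together multiply it by at least $\kappa_*/\kappa_1$. Hence

$$\tau\ge\tau_*:=\frac{\kappa_*}{\kappa_1}\min\left\{\kappa_1,\ \frac{c}{2\Lambda(\kappa_*\varepsilon^2/4)}\right\}.$$

Every discard halves $\tau$, so these rounds contain at most $\log_2(\kappa_1/\tau_*)$ discards. Taking $\varepsilon=m_k$ and using Lemma 3.1, we see that each round is finite.

Every accepted step satisfies (1.5); for a climb this follows from the slope test. So Lemma 3.2 supplies a descent direction at each nonstationary iterate. Wolfe steps decrease $f$. So do returns, because in Step 5

$$f(x_{j+2})\le f(x_j)-m\alpha<f(x_{j+1}).$$

A climb that does not decrease $f$ is followed by such a return. This proves (i).

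*A bound on the slopes.* Suppose that $\|g_i\|>\varepsilon$ for $1\le i\le N$. We claim that every round starting at an index $k\le N$ has

$$q_k\ge q_*:=\min\left\{\kappa_*\tau_*,\ \frac{(1-\sigma)\kappa_*}{24G}\right\}.\tag{3.15}$$

This holds for $q_1=9\kappa_1^2$, and it is preserved by admissible steps. After a climb, the second bound in (3.3) gives $a_{j+1}\ge\xi/4$, so $q_{j+1}\ge\kappa/(4G)$. After a return, the first bound in (3.3) gives

$$a_{j+2}\ge\frac{(1-\sigma)\,\xi\,\|g_{j+2}\|}{24G}\ge\frac{(1-\sigma)\kappa}{24G}\,m_{j+2}^3.$$

This proves (3.15).

*Counting the steps.* Put

$$\varepsilon'=\frac{(1-\sigma)\varepsilon}{6},\qquad \nu=\frac{\delta\varepsilon'}{2\Lambda(\varepsilon')}\le\frac\varepsilon9,\qquad V_i=f(x_i)-\nu a_i.$$

Divide the accepted steps into blocks. Each Wolfe step is one block, including the step to $\bar x$ in Step 4. Each climb, together with its return if there is one, is also one block. At least $(N-2)/2$ blocks end at or before $x_N$. We show that each of them reduces $V$ by at least $\nu q_*\varepsilon^3$.

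A Wolfe block starts at the first iterate $x_k$ of a round, so $a_k\ge q_*\varepsilon^3$. If $a_{k+1}\ge2a_k$, then $V_k-V_{k+1}\ge\nu a_k$. Otherwise (3.3) gives $\|y_k\|>\varepsilon'$, and (3.1) gives $\|s_k\|\ge\varepsilon'/\Lambda(\varepsilon')$. By (1.4),

$$f(x_k)-f(x_{k+1})\ge\delta a_k\|s_k\|\ge2\nu a_k,$$

and again $V_k-V_{k+1}\ge\nu a_k$.

A climb block reduces $f$ by at least $m\alpha$ and starts with $a_j\le8\alpha$. It therefore reduces $V$ by at least

$$(m-8\nu)\alpha\ge\nu\alpha\ge\nu q_*\varepsilon^3.$$

Since $\min f-\nu G\le V_i\le f(x_1)$, summation over the blocks yields

$$N\le2+\frac{2(\Delta+\nu G)}{\nu q_*\varepsilon^3}.\tag{3.16}$$

The right side is finite for every $\varepsilon>0$. This proves (ii).

*The Lipschitz case.* Under Assumption B, conditions (1.4) and (1.5) allow the choice $S=\delta(1-\sigma)\|g_1\|^2/L$. Also $\Lambda\le\max\{1,L\}$. Thus $\kappa_*$, $\tau_*$, $q_*$ and $\nu/\varepsilon$ have positive lower bounds that depend only on the quantities listed in (iii). Then (3.16) gives $N=O(\varepsilon^{-4})$, and the number of discards is bounded independently of $\varepsilon$.

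In a round that starts with $m_k>\varepsilon$, every search has $e_2-e_1\ge\min\{a_k,\xi\}/12$. This is at least a constant multiple of $\varepsilon^3$. By Lemma 3.1, each search takes $O(\log(1/\varepsilon))$ evaluations. This proves (iii). ∎

Lemma 3.2 also shows that Assumption B can be deleted from the theorem of [11] itself.

**Theorem 3.2.** Let $f$ be continuously differentiable, let Assumption A hold, and let $0<\delta<\sigma<1$. Every infinite sequence generated by (1.2) and (1.3) with positive steps satisfying (1.5) and (1.6) has $\liminf\|g_k\|=0$.

**Proof.** Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. As in [11], summing (1.6) gives $\|s_k\|\|d_k\|\to0$. Put $r_k=a_k/a_{k+1}$. By (3.3) and the identity $a_+=\gamma Q/\|d_+\|$, there is a constant $K$ such that

$$r_k\le K\min\left\{\|y_k\|,\ \frac{\|d_{k+1}\|}{\|s_k\|}\right\}.$$

In particular $r_k\le2KG$.

Let $\eta_k=(\|s_k\|\|d_k\|)^{1/3}$, so that $\eta_k\to0$. For each $k\ge2$, at least one of

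$$\|s_{k-1}\|,\qquad \|s_k\|,\qquad \|d_k\|/\|s_{k-1}\|$$

is at most $\eta_k$, because their product is $\eta_k^3$. Uniform continuity of $g$ on $\Omega$ now gives $\min\{r_{k-1},r_k\}\to0$, and hence $r_{k-1}r_k\to0$. So $a_{k+1}\ge2a_{k-1}$ for all large $k$. This contradicts $0<a_k\le G$. ∎

**Remark.** Suppose, in addition to Assumption A, that $f$ is convex and $g$ is $L$-Lipschitz on $\mathbb R^n$. Every Wolfe step then satisfies $\|y\|^2\le Ls^Ty\le LDb$. By (3.3),

$$a_+^2\ge\frac{(1-\sigma)\,a\,\|g_+\|^2}{9LD},\qquad\text{so}\qquad q_{k+1}\ge\min\left\{q_k,\ \frac{1-\sigma}{9LDm_k}\right\}.$$

In an infinite run $m_k\to0$, so every Wolfe point is eventually admissible. From then on, Algorithm 1 is the classical PS method with an arbitrary Wolfe search.

## 4. Concluding Remarks

The results concern exact arithmetic, and no numerical experiments are reported. The parameter range of Algorithm 1 includes the values $\delta=0.1$ and $\sigma=0.9$ used in [11].

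As in [11], we prove that the lower limit of the gradient norms is zero, not that their limit is zero. We do not claim that the exponent $4$ is optimal for the PS direction; the gradient method has exponent $2$. Nor do we settle whether a polynomial bound can be obtained with steps that decrease $f$ at every iteration.
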